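# Dynamic Multiobjective Shortest Paths up to Relative Errors in the Arc Costs: Approximation Schemes and a Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract:** The FPTAS of Maristany de las Casas et al. for the Dynamic Multiobjective Shortest Path problem needs independent objectives, the FIFO property, and non-negative intercepts. Without the last hypothesis, every constant approximation factor is NP-hard. We show that all three can be dropped if the relative error ε is charged to the arc costs and propagated by interval arithmetic. We consider a fixed number of objectives, positive continuous piecewise linear costs, and paths with polynomially many arcs, possibly repeating nodes. The complexity is then decided by the digraph that records which objectives influence which. If it is acyclic, there is a fully polynomial scheme, and the optimal exponent is, up to a constant factor, its number of directed paths. If it has a cycle, the problem is NP-hard even for ε = 1/2. For FIFO costs, our guarantee implies that every path is dominated by a computed path whose arc costs are scaled by 1 − ε. We obtain this latter guarantee also for two arbitrarily coupled FIFO objectives and prove it NP-hard for three.

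**Keywords:** multiobjective shortest paths; time dependent shortest paths; approximation schemes; backward error; complexity dichotomy

## 1. Introduction

In the Dynamic Multiobjective Shortest Path (Dyn-MOSP) problem, the cost vector of an arc is a function of the costs accumulated before the arc is entered. Maristany de las Casas, Borndörfer, Kraus, and Sedeño-Noda [1] gave a Fully Polynomial Time Approximation Scheme (FPTAS) for piecewise linear costs under three hypotheses. Each objective depends only on its own past, all cost functions are First In First Out (FIFO), and in all objectives but one, the affine pieces have non-negative intercepts.

The motivating applications can violate each hypothesis. A sharp rise in congestion produces a negative intercept. The fuel that an aircraft burns on an arc depends on the wind, and hence on time as well as weight. An earlier aircraft may meet worse weather, so dominance is not preserved along arcs. We therefore ask what can be computed for general dynamic costs.

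A classical FPTAS is impossible unless P = NP, because one steep arc can magnify a tiny difference into a huge one (Proposition 1). But such an arc magnifies errors in the data just as much. This suggests measuring the error in the arc costs: a path may represent another one if relative errors of ε in the arc costs can account for the difference between them. For static costs, this gives the usual (1 + ε)-guarantee. For independent dynamic objectives, it has the following consequence. If some route meets all budgets under all such errors, then we find a route that meets them with the given data.

Our main result determines when this is possible in polynomial time. We fix the number of objectives, allow all positive continuous piecewise linear costs, and consider paths with at most $h$ arcs, where $h$ is given in unary. Let $D$ be the digraph with an arc $(i,j)$ if objective $i$ may influence objective $j\ne i$. Unless P = NP, a fully polynomial scheme exists if and only if $D$ is acyclic. This includes independent objectives and the model in which time influences fuel. The optimal exponent is $\Theta(\pi(D))$, where $\pi(D)$ counts the directed paths in $D$. For FIFO costs, a one-sided guarantee survives a limited amount of feedback. Table 1 summarizes the results.

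**Table 1.** Complexity of computing the covers of Definition 3 for a fixed digraph $D$.

| Digraph $D$ | General costs (tolerance covers) | FIFO costs (speed covers) |
|---|---|---|
| Acyclic | Fully polynomial, exponent $\Theta(\pi(D))$ | Fully polynomial |
| One cycle, of length 2, that no arc leaves | NP-hard | Fully polynomial |
| One cycle, of length 2, that an arc leaves | NP-hard | Open |
| All others | NP-hard | NP-hard |

### 1.1. Literature Review

Approximation schemes for static costs are due to Warburton [2], Papadimitriou and Yannakakis [3], Tsaggouris and Zaroliagis [4], and Breugem et al. [5]. Recently, Ashvinkumar [6] reached near-linear time for restricted shortest paths with a fixed number of static resources, all of them approximated. Woeginger [7] gave general conditions under which a dynamic program yields an FPTAS. Like the intercept condition in [1], which is the work closest to ours, they limit how transitions magnify relative differences.

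Coupled costs are known in column generation as resource extension functions (Irnich [8]). Exact algorithms for multiobjective temporal paths are given by Brunelli et al. [9] and by Marica et al. [10]. The latter also bound the number of arcs to handle general objectives. We know of no earlier polynomial scheme for arbitrary piecewise linear costs in several objectives.

Several of our ingredients come from elsewhere. Charging a relative error to the data is the idea of ε-optimization by Orlin et al. [11], and our FIFO guarantee is a form of speed augmentation (Kalyanasundaram and Pruhs [12]). Interval propagation with outward rounding goes back to Moore [13]. Finite abstractions lying between a system and a perturbation of it are used in control theory (e.g., Liu [14]), with absolute errors and grids that are exponential in the number of bits of precision. Bazille et al. [15] prove hardness results for reachability under piecewise affine maps. Our grids combine points at which a function has changed by a fixed factor (Halman et al. [16]) with geometric refinement towards a set (Whitney [17]).

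### 1.2. Outline

Section 2 defines the problem and the guarantees. Section 3 gives the scheme for acyclic dependencies, and Section 4 treats two FIFO objectives that influence each other. Section 5 proves the lower bounds.

## 2. Multiobjective Shortest Path Problems with Coupled Costs

Throughout, $D$ is a fixed loopless digraph on $\{1,\dots,d\}$, and $\mathrm{In}(j)$ is the set of in-neighbors of $j$. Constant factors may depend on $D$. Constants in exponents do not, unless we merely claim polynomiality.

**Definition 1** ($D$-instance)**.** *A $D$-instance consists of a digraph $G=(V,A)$, a node $s$, an initial cost vector $\tau_0\in\mathbb Q^d_{\ge0}$, an integer $h\geq 1$, rationals $0<c_{\min}\le c_{\max}$, and continuous piecewise linear functions*
$$c_{a,j}:\mathbb R^d_{\ge0}\to[c_{\min},c_{\max}],\qquad a\in A,\quad 1\le j\le d,$$
*where $c_{a,j}(x)$ depends only on $x_j$ and on the $x_i$ with $i\in\mathrm{In}(j)$.*

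**Graph terminology.** We set $n=|V|\ge2$ and $m=|A|$ and allow parallel arcs. Paths in $G$ start at $s$ and may repeat nodes. The extension of $p$ by an arc $a$ is written $pa$.

For acyclic $D$, let $\pi_j$ be the number of directed paths of $D$ ending in $j$, including the trivial one. Thus,
$$\pi_j=1+\sum_{i\in \mathrm{In}(j)}\pi_i,\qquad \pi(D):=\sum_j\pi_j. \tag{1}$$

**The arc cost functions.** Each $c_{a,j}$ is given by a list of *pieces*. These are closed full-dimensional rational polyhedra that cover the orthant, each with a rational affine function. We denote the encoding length of the instance, with $h$ in unary, by $N$. The bound $c_{\max}$ is no restriction: unbounded functions can be truncated at a value of polynomial length that is never reached within $h$ arcs.

The costs of the empty path are $\tau_0$, and $c(pa)=\hat c_a(c(p))$, where $\hat c_a=\mathrm{id}+c_a$. We write $c^\theta(p)$ for the costs of $p$ when every function $c_a$ is replaced by $\theta c_a$. Vectors are compared componentwise. An instance is *FIFO* if $x\le y$ implies $\hat c_a(x)\le\hat c_a(y)$ for all arcs $a$. The setting of [1] is the FIFO case in which $D$ has no arcs.

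**Approximation of paths.** A classical $\Lambda$-cover contains, for every path $q$, a path $p$ with the same end node and $c(p)\le\Lambda c(q)$.

**Proposition 1.** *For every constant $\Lambda\ge1$, computing a $\Lambda$-cover is NP-hard for two independent FIFO objectives, even if all arcs but one are static.*

**Proof.** Take a Partition instance [18] with positive integers $w_1,\dots,w_k$ of sum $2W$. Join $k$ pairs of parallel arcs in series, the $l$th pair having costs $(1+w_l,1)$ and $(1,1+w_l)$. Let $\tau_0=0$ and $b=k+W$. Append an arc with costs $1+\Omega\min\{1,(x_j-b)^+\}$ for $j=1,2$, where $\Omega>\Lambda(b+1)$. Balanced partitions have costs $(b+1,b+1)$, and all others exceed $\Omega$ in one objective. □

From now on, $1/\varepsilon\ge2$ is an integer. A *box* is a product $X=X_1\times\dots\times X_d$ of compact intervals.

**Definition 2** (Enclosure)**.** *For a box $X$, let*
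$$\Phi_a^\varepsilon(X)=\prod_{j=1}^d\{x_j+\theta c_{a,j}(x): x\in X,\ |\theta-1|\le\varepsilon\}.$$
*This is a box by continuity. The enclosure of the empty path is $\{\tau_0\}$, and $X^\varepsilon(pa)=\Phi_a^\varepsilon(X^\varepsilon(p))$.*

In an *ε-run* of $p$, each cost component of each traversed arc is evaluated at the current perturbed costs and multiplied by its own factor from $[1-\varepsilon,1+\varepsilon]$.

**Lemma 1.** *(a) $X^\varepsilon(p)$ contains the final costs of all ε-runs of $p$, in particular $c(p)$. If $D$ has no arcs, it contains nothing else.*

*(b) In a FIFO instance and for $\theta\in[0,1]$, the vector $c^\theta(p)$ is non-decreasing in $\theta$ and does not increase when a cycle is deleted from $p$. The lower corner of $X^\varepsilon(p)$ is $c^{1-\varepsilon}(p)$.*

**Proof.** All claims follow by induction along $p$. For (a), note that if $D$ has no arcs, the $j$th factor of $\Phi_a^\varepsilon(X)$ depends only on $X_j$. For (b), note that the maps
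$$\hat c_a^{\,\theta}:=\mathrm{id}+\theta c_a=(1-\theta)\,\mathrm{id}+\theta\hat c_a \tag{2}$$
preserve the order, are non-decreasing in $\theta$, and satisfy $\hat c_a^{\,\theta}(x)\ge x$. □

With coupled objectives, the enclosure can be larger than the set of outcomes of ε-runs, since it ignores correlations between the objectives.

**Definition 3** (Covers)**.** *An ε-tolerance cover is a set $\mathcal P$ of paths with at most $h$ arcs such that for every path $q$ with at most $h$ arcs, some $p\in\mathcal P$ with the same end node satisfies*
$$c(p)\in X^\varepsilon(q)\quad\text{and}\quad c(q)\in X^\varepsilon(p). \tag{3}$$
*An ε-speed cover of a FIFO instance is a set $\mathcal P$ of simple paths such that for every path $q$, of any length, some $p\in\mathcal P$ with the same end node satisfies $c^{1-\varepsilon}(p)\le c(q)$.*

By Lemma 1(b), a tolerance cover of a FIFO instance with $h=n-1$ becomes a speed cover when its cycles are deleted.

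**Example 1.** *Let $d=1$ and $\tau_0=0$. Two parallel arcs with costs 100 and 101 are followed by an arc with costs $1+1000\min\{1,(x-100)^+\}$, which models a missed slot. The two paths cost 101 and 1102. For $\varepsilon=0.01$, their enclosures are $[99.99,1112.01]$ and $[100.98,1113.02]$, so either may represent the other. Data accurate to 1% cannot tell which path catches the slot.*

## 3. An Approximation Scheme for Acyclic Dependencies

In this section, $D$ is acyclic. We propagate boxes with the unperturbed costs and round them outward to a grid. The task is to keep the rounded box inside the enclosure. A uniform grid of mesh $\varepsilon c_{\min}$ would do so, but has exponential size.

Each arc creates room for rounding in proportion to its costs. Later arcs can destroy this room, as happens when all early arrivals wait for the same departure. We show that this occurs only near polynomially many *anchors*, and we refine the grid towards them.

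### 3.1. Description of the Algorithm

**Anchors and grids.** Let $U=\max_j\tau_{0,j}+2hc_{\max}$, so that all enclosures under consideration lie in $[0,U]^d$. Set
$$\delta=\frac{\varepsilon}{8h},\qquad \gamma_l=c_{\min}\Big(1+\frac\varepsilon4\Big)^l,\qquad o_l=c_{\min}\big((1+\delta)^l-1\big)\qquad(l=0,1,\dots).$$
We construct anchor sets $B_j$ and grids $\Gamma_j\subseteq[0,U]$ in a topological order of $D$. A *cell* of a grid is a grid point or the closed interval between two consecutive grid points.

Suppose that $\Gamma_i$ is known for all $i\in\mathrm{In}(j)$. Choose an arc $a$, a piece $R$ of $c_{a,j}$, an index $l$ with $\gamma_l\le c_{\max}$, and a cell $Q_i$ of $\Gamma_i$ for every $i\in\mathrm{In}(j)$. The set
$$\big\{x_j:\ x\in R\cap[0,U]^d,\ \ x_i\in Q_i\ \text{for } i\in\mathrm{In}(j),\ \ \gamma_l\le c_{a,j}(x)\le\gamma_{l+1}\big\} \tag{4}$$
is the projection of a polytope. It is therefore empty or an interval, whose endpoints are found by two linear programs. Let $B_j$ consist of $0$, $U$, $\tau_{0,j}$, and the endpoints of all these intervals. Define
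$$\Gamma_j=\{b\pm o_l: b\in B_j,\ l\ge0\}\cap[0,U],\qquad \rho_j(y)=\min_{b\in B_j}|y-b|.$$
Note that $B_j\subseteq\Gamma_j$ and that $\rho_j$ is 1-Lipschitz.

**Paths and labels.** A *grid box* is a box whose $j$th side has its endpoints in $\Gamma_j$, for every $j$. We assign the grid box $\{\tau_0\}$ to the empty path and let $Z(pa)$ be the smallest grid box containing $\Phi_a^0(Z(p))$. Lemma 4 will show that this is well defined. The label of $p$ stores $Z(p)$, the exact costs $c(p)$, and a pointer to its predecessor.

**Algorithm 1:** Tolerance cover for acyclic $D$.

```
1  Construct the grids Γ_1, ..., Γ_d;
2  L_0 ← {empty path};
3  for k = 1 to h do
4      Extend all paths in L_(k−1) along all outgoing arcs;
5      Group the extensions p by their end node and their box Z(p);
6      L_k ← one path with minimal c_1 from each group;
7  return L_0 ∪ ... ∪ L_h;
```

### 3.2. Correctness

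**Lemma 2.** *Rounding $w\in[0,U]$ up or down to $\Gamma_j$ changes it by at most $\delta(\rho_j(w)+c_{\min})$.*

**Proof.** Let $b$ be an anchor nearest to $w$, and let $o_l\le\rho_j(w)<o_{l+1}$. With the appropriate sign, $w$ lies between $b\pm o_l$ and $b\pm o_{l+1}$. If the latter point is outside $[0,U]$, replace it by $0$ or $U$. This gives two grid points around $w$ at distance at most $o_{l+1}-o_l=\delta(o_l+c_{\min})$. □

The next lemma says that $x_j$ can be moved as far as the nearest anchor at almost constant arc costs, provided that the other coordinates may move within the grid box.

**Lemma 3.** *Let $Z$ be a grid box, $x\in Z$, $a\in A$, and $|y-x_j|\le\rho_j(x_j)$. There is a point $\tilde x$ with $\tilde x_j=y$ and $\tilde x_i\in Z_i$ for all $i\ne j$ such that $c_{a,j}(\tilde x)$ and $c_{a,j}(x)$ differ by a factor of at most $1+\varepsilon/4$.*

**Proof.** Choose a piece $R$ containing $x$, cells with $x_i\in Q_i\subseteq Z_i$, and $l$ with $\gamma_l\le c_{a,j}(x)\le\gamma_{l+1}$. The interval (4) contains $x_j$. Its endpoints are anchors, so it also contains $y$. Take a point $\tilde x$ that witnesses this. Its coordinates outside $\mathrm{In}(j)\cup\{j\}$ do not affect $c_{a,j}$, and we replace them by those of $x$. □

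**Lemma 4.** *For every path $p$ with at most $h$ arcs, $Z(p)$ is defined and*
$$c(p)\in Z(p)\subseteq X^\varepsilon(p).$$

**Proof.** Since we round outward, $c(p)\in Z(p)$ whenever $Z(p)$ is defined. Let $\sigma_k=2\delta(h-k)\le\varepsilon/4$. By induction on the number $k$ of arcs of $p$, we prove that
$$z\pm\sigma_k\rho_j(z)\in X_j^\varepsilon(p)\qquad\text{for all } j \text{ and all } z\in Z_j(p). \tag{5}$$
This implies $Z(p)\subseteq X^\varepsilon(p)$. It holds for $k=0$ because $\tau_{0,j}$ is an anchor.

Assume (5) for a path $p$ with $k<h$ arcs, and consider $pa$. We have $\Phi_a^0(Z(p))\subseteq X^\varepsilon(pa)\subseteq[0,U]^d$, so $Z(pa)$ is defined. Fix $j$, write $\rho=\rho_j$, and let $z\in Z_j(pa)$. By Lemma 2, there is an $x\in Z(p)$ such that, with
$$\gamma=c_{a,j}(x),\qquad w=x_j+\gamma,\qquad \omega=\rho(w)+c_{\min},$$
we have $|z-w|\le\delta\omega$.

Apply Lemma 3 to $y=x_j+\sigma_k\rho(x_j)$. By (5), the resulting point $\tilde x$ lies in $X^\varepsilon(p)$. Hence $X_j^\varepsilon(pa)$ contains
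$$y+(1+\varepsilon)c_{a,j}(\tilde x)\ \ge\ y+\frac{1+\varepsilon}{1+\varepsilon/4}\,\gamma\ \ge\ w+\sigma_k\rho(x_j)+\frac{\varepsilon\gamma}2 .$$
In the same way, using $y=x_j-\sigma_k\rho(x_j)$ and $(1-\varepsilon)(1+\varepsilon/4)\le1-\varepsilon/2$, it contains a number that is at most $w-\sigma_k\rho(x_j)-\varepsilon\gamma/2$.

Since $\rho(w)\le\rho(x_j)+\gamma$ and $c_{\min}\le\gamma$,
$$\sigma_k\rho(x_j)+\frac{\varepsilon\gamma}{2}\ge\sigma_k(\rho(x_j)+2\gamma)\ge\sigma_k\omega .$$
Thus, the interval $X^\varepsilon_j(pa)$ contains $[w-\sigma_k\omega,\,w+\sigma_k\omega]$. Finally,
$$|z-w|+\sigma_{k+1}\rho(z)\le\delta\omega+\sigma_{k+1}(\omega+\delta\omega)\le(\sigma_{k+1}+2\delta)\,\omega=\sigma_k\omega,$$
which proves (5) for $pa$. □

### 3.3. Complexity

There are at most $N$ pieces, $O(N/\varepsilon)$ relevant levels $\gamma_l$, and $O(N^2/\varepsilon)$ offsets $o_l\le U$. The number $g_j$ of cells of $\Gamma_j$ therefore satisfies
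$$g_j\le M\prod_{i\in\mathrm{In}(j)}g_i\qquad\text{for some } M=O(N^4/\varepsilon^2).$$
By (1) and induction, $g_j\le M^{\pi_j}$. Hence there are at most $M^{2\pi(D)}$ grid boxes, and Algorithm 1 builds at most $hmM^{2\pi(D)}$ extensions. Each needs two linear programs per piece to find $\Phi_a^0(Z(p))$, followed by binary searches in the grids.

All numbers have length $(N/\varepsilon)^{O(1)}$. This is clear for the $\gamma_l$ and $o_l$. Anchors are coordinates of vertices of polytopes in fixed dimension, so lengths grow by a constant factor in each of the $d$ stages. Finally, $c(p)$ results from at most $h$ affine maps taken from the input.

**Theorem 1.** *For acyclic $D$, Algorithm 1 computes an ε-tolerance cover of any $D$-instance in time $(N/\varepsilon)^{8\pi(D)+O(1)}$. If $\mathrm{In}(1)=\emptyset$ and all $\hat c_{a,1}$ are non-decreasing, the path $p$ in (3) can be chosen with $c_1(p)\le c_1(q)$.*

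**Proof.** The box $Z(pa)$ depends only on $Z(p)$ and $a$. By induction, for every path $q$ with $k\le h$ arcs, $L_k$ thus contains a path $p$ with the same end node and $Z(p)=Z(q)$. By Lemma 4, this box contains both $c(p)$ and $c(q)$ and lies in both enclosures, which gives (3). Under the additional assumption, the inequality $c_1(p)\le c_1(q)$ is preserved by extension along an arc and by the choice in Line 6. □

We recover a classical guarantee for each path that is not too sensitive to its own data, regardless of the rest of the instance. Call $q$ *κ-conditioned in objective $j$* if $\max X_j^\eta(q)\le(1+\kappa\eta)c_j(q)$ for all $0<\eta\le1/\kappa$.

**Corollary 1.** *Let $D$ be acyclic and $\kappa\ge2$ an integer. In time polynomial in $N$, $\kappa$, and $1/\varepsilon$, one can compute a set that contains, for every path $q$ with at most $h$ arcs, a path $p$ with the same end node and $c_j(p)\le(1+\varepsilon)c_j(q)$ in all objectives in which $q$ is κ-conditioned.*

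**Proof.** Apply Theorem 1 with tolerance $\varepsilon/\kappa$. □

This includes the existence of the FPTAS in [1], although with a larger running time. For an independent FIFO objective with non-negative intercepts, $\hat c_{a,j}(\lambda x)\le\lambda\hat c_{a,j}(x)$ for $\lambda\ge1$. Induction gives $\max X_j^\eta(q)\le(1+\eta)^hc_j(q)$, so all paths are $2h$-conditioned in it. The first objective stays exact by Theorem 1.

## 4. An Approximation Scheme for Two Coupled FIFO Objectives

If two objectives influence each other, the construction of the grids is circular. In the FIFO case, we can replace grid points by *chains*, that is, totally ordered subsets of $\mathbb R^2$. In this section, $h=n-1$.

**Lemma 5.** *Consider a FIFO instance with $d=2$, and let $0<\theta<\theta+\delta\le1$. There is a family of $K=(N/\delta)^{O(1)}$ chains such that for every non-empty path $q$ with at most $h$ arcs, one of the chains contains a point $z(q)$ with*
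$$c^\theta(q)\le z(q)\le c^{\theta+\delta}(q).$$

**Proof.** Let $q=(a_1,\dots,a_r)$. Let $x^k$ and $y^k$ be the costs of its first $k$ arcs with the factors $\theta$ and $\theta+\delta$, respectively. Put $g^k=y^k-x^k\ge0$ and $w^k=c_{a_k}(y^{k-1})$. By (2) and $1-\theta\ge\delta$,
$$g^k=\hat c^{\,\theta}_{a_k}(y^{k-1})-\hat c^{\,\theta}_{a_k}(x^{k-1})+\delta w^k\ \ge\ \delta(g^{k-1}+w^k). \tag{6}$$
Call step $k$ *regular* if $g^k\ge(1-\frac1{2h})g^{k-1}+\delta w^k$. From now on, let $k$ be the last irregular step, or $k=0$ if there is none. Since $(1-\frac1{2h})^h\ge\frac12$,
$$g^r\ge\frac12\Big(g^k+\delta\sum_{l>k}w^l\Big). \tag{7}$$

We first find a point $z$ on one of at most $N+1$ fixed chains with
$$|y^k-z|\le\frac{3h}{\delta}\,g^k\qquad\text{componentwise}. \tag{8}$$
If $k=0$, we take the chain $\{\tau_0\}$. Otherwise, we may assume by symmetry that regularity fails in the first coordinate. Write $x,y,g$ for $x^{k-1},y^{k-1},g^{k-1}$, and let $f=c_{a_k,1}$. As $(y_1,x_2)\le y$, the equality in (6) and FIFO give
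$$g_1+\theta\big(f(y_1,x_2)-f(x)\big)<\Big(1-\frac1{2h}\Big)g_1 .$$
Therefore $g_1>0$, and $f$ has average slope less than $-1/(2h)$ on the segment from $x$ to $(y_1,x_2)$. Some point $\xi$ of this segment thus lies in a piece on which
$$f(u)=\beta-\alpha u_1+\alpha'u_2\qquad\text{with } \alpha>\frac1{2h}.$$
The piece is full-dimensional, so FIFO implies $\alpha'\ge0$. Hence the line on which this affine function vanishes is a chain. It contains $z=(\xi_1+f(\xi)/\alpha,\ x_2)$.

From $\xi\le y$ and FIFO, we get $f(\xi)\le g_1+w_1^k$. Consequently,
$$0\le z-x\le(2h+1)(g+w^k).$$
We also have $0\le y^k-x\le g+w^k$. Together with (6), this proves (8).

Since $0\le y^r-y^k\le\sum_{l>k}w^l$, inequalities (7) and (8) yield $|y^r-z|\le(6h/\delta)g^r$. Moreover, $\delta c_{\min}\le g_i^r\le hc_{\max}$. For $i=1,2$, choose $u_i$ of the form $2^l\delta c_{\min}$ with $u_i\le g_i^r<2u_i$, and put
$$\Delta_i=u_i\big\lfloor(y_i^r-z_i)/u_i\big\rfloor .$$
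Then $x^r\le z+\Delta\le y^r$. We have $|\Delta_i/u_i|\le12h/\delta+1$, and $u_i$ has $O(N+\log(1/\delta))$ possible values. So $\Delta$ belongs to a set of size $(N/\delta)^{O(1)}$ that does not depend on $q$. The translates of the fixed chains by these vectors form the required family. □

The algorithm never constructs the chains. It only uses their existence to bound the size of a greedy selection.

**Theorem 2.** *Suppose that $D$ is acyclic, or that it has exactly one cycle, which has length two and is left by no arc. Then an ε-speed cover of any FIFO $D$-instance can be computed in time polynomial in $N$ and $1/\varepsilon$. In particular, this holds for all FIFO instances with two objectives.*

**Proof.** The acyclic case follows from Theorem 1 and Lemma 1.

*Two objectives.* Let $\delta=\varepsilon/h$ and $\theta_k=1-k\delta$. We start with the empty path. In round $k=1,\dots,h$, let $E_v$ be the set of one-arc extensions, ending at $v$, of the paths kept in round $k-1$. Say that $p\in E_v$ *beats* $q\in E_v$ if
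$$c^{\theta_k}(p)\le c^{\theta_{k-1}}(q).$$
We repeatedly keep a member of $E_v$ that beats the most members not yet beaten, until all are beaten.

Apply Lemma 5 with $\theta=\theta_k$, and group the members of $E_v$ by their chains. In each group, a path with the least point $z(p)$ beats the whole group. Hence at most $K$ paths suffice to beat $E_v$. The greedy rule for set cover loses a factor of at most $1+\ln|E_v|\le1+h\ln m$ [19]. So only polynomially many paths are kept, and all comparisons can be made exactly in polynomial time.

We claim that for every path $q$ with $k$ arcs, round $k$ keeps a path $p$ with the same end node and $c^{\theta_k}(p)\le c(q)$. This holds for $k=0$. Let $q=q'a$, and let $p'$ be the path kept for $q'$. By (2), $c^{\theta_{k-1}}(p'a)\le c(q)$, and some kept path beats $p'a$. This proves the claim. As $\theta_k\ge1-\varepsilon$, the paths kept in all rounds form a speed cover once their cycles are deleted.

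*Further objectives.* Let $I$ be the node set of the cycle and $J$ its complement. No arc leaves $I$, so the objectives in $J$ form a FIFO instance with acyclic dependencies. For this instance, construct the boxes $Z(p)$ of Section 3, and let $\underline Z(p)$ denote their lower corners. By Lemmas 1 and 4,
$$c_J^{1-\varepsilon}(p)\le\underline Z(p)\le c_J(p). \tag{9}$$
The triples (end node, number of arcs, box) form an acyclic graph $G'$ of polynomial size. Its paths correspond to the paths of $G$ with at most $h$ arcs. On an arc of $G'$ leaving $(v,k,Z)$, use the two cost functions of $I$ with $x_J$ fixed at $\underline Z$. This defines a FIFO instance with two objectives, whose costs we call $\tilde c$. By (2), (9), and induction,
$$c_I^{1-\varepsilon}(p)\le\tilde c^{\,1-\varepsilon}(p)\qquad\text{and}\qquad\tilde c(q)\le c_I(q).$$
Compute a speed cover of $G'$. If $p$ covers $q$ there, these inequalities give $c^{1-\varepsilon}_I(p)\le c_I(q)$. Since $Z(p)=Z(q)$, (9) gives the same for $J$. Deleting cycles completes the proof. □

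## 5. Lower Bounds

Our reductions rest on one observation. If an objective repeatedly closes about half of the gap to a target value, it converges to that value despite relative errors. Objectives can thus copy each other with high precision. We turn this into a simulation of simple programs.

### 5.1. Simulating Programs

A *$D$-program* is an acyclic digraph with one source and one sink whose arcs carry instructions. These act on integer registers $x_1,\dots,x_d$, initially zero. An instruction is an assignment $x_j\leftarrow\phi$, a test $x_j=\phi$, or a test $x_j\le\beta$. Here, $\beta$ is an integer and $\phi=\beta+\sum_{i\in S}x_i$ with $S\subseteq\mathrm{In}(j)$.

An *execution* is a path from the source to the sink. It *accepts* if all its tests hold. We require that all executions consist of the same $r$ instructions in the same order, apart from the constants $\beta$. All constants and register values must lie in $[0,H)$ for a given integer $H$.

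**Lemma 6.** *Given a $D$-program and an integer $\Lambda\ge1$, one can construct a $D$-instance on an acyclic graph, a node $t$, a number $b$, and a vector $o$ such that the $(s,t)$-paths $p$ have at most $h$ arcs, correspond to the executions, and satisfy the following.*

*(a) If the execution accepts with final registers $x$, then $X^{1/2}(p)$ lies in $[0,b]^d$ and within distance $1/4$ of $x+o$ in the maximum norm.*

*(b) Otherwise, $X^{1/2}(p)$ is disjoint from $[0,\Lambda b]^d$.*

*The construction takes polynomial time. Its size is the number of arcs of the program times a polynomial in $r$, $\log H$, and $\log\Lambda$. If there are no equality tests, the instance is FIFO.*

**Proof.** *Offsets.* Change the constants so that an assignment in position $l$ writes its original value plus $lH$, and so that all tests keep their outcomes. This is possible because the position at which a register was last written is the same in all executions. Now no assignment decreases a register, and all values are at most $b-1$, where $b=(r+1)H$. Let $o$ be the vector of final offsets.

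*Gadgets.* We allow zero costs for the moment. Let $\tau_0=0$, $\Omega=2\Lambda b+2$, and $\zeta=(d+1)^{-r-1}/8$. Let $T$ be the least integer with $(3/4)^Tb\le\zeta$, and let $h=rT$. Replace an assignment by $T$ arcs in series with
$$c_{a,j}(x)=\min\{\Omega,\ \tfrac12(\phi(x)-x_j)^+\}.$$
Replace a test by one arc with
$$c_{a,j}(x)=\Omega\min\{1,\ (4\psi(x)-1)^+\},$$
where $\psi=|x_j-\phi|$ or $\psi=x_j-\beta$, according to the type of test. All other cost components are zero. Inequality tests are clearly FIFO. So are assignments, since for them
$$\hat c_{a,j}=\min\big\{x_j+\Omega,\ \max\{x_j,(x_j+\phi)/2\}\big\}.$$

We claim that after $l$ instructions without a failed test, the enclosure lies within distance $e_l=(d+1)^l\zeta$ of the register vector. Note that $de_l\le1/8$ for $l\le r$.

Suppose that the next instruction assigns the value $v$ to $x_j$. The other sides of the enclosure do not change during the gadget, so $\phi$ stays in $[v-de_l,v+de_l]$ and the truncation at $\Omega$ is inactive. Each perturbed arc adds between $1/4$ and $3/4$ of $(\phi-x_j)^+$ to $x_j$. The upper endpoint of the $j$th side starts at most at $v+de_l$ and hence never exceeds it. The amount by which the lower endpoint falls short of $v-de_l$ starts at most at $b$ and is multiplied by at most $3/4$ on each arc. The new distance is thus at most $de_l+\zeta\le e_{l+1}$.

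Suppose instead that the next instruction is a test. If it holds, then $\psi\le1/8$ on the enclosure and nothing changes. This proves the claim. If it fails, then $\psi\ge7/8$ on the enclosure. The lower endpoint of the $j$th side then rises to at least $\Omega/2=\Lambda b+1$ and never decreases afterwards.

*Positive costs.* Add a constant $\mu>0$ to all cost functions. This preserves the dependencies and FIFO. All functions are $\lambda$-Lipschitz in the maximum norm, with $\lambda=4d\Omega$. If the old and new enclosures have Hausdorff distance $e$ before an arc, their distance after it is at most $(1+2\lambda)e+2\mu$. It therefore never exceeds $2\mu(2+2\lambda)^h$. For $\mu=(2+2\lambda)^{-h}/16$, this bound is $1/8$, and (a) and (b) follow. The number $T$ and the length of $\mu$ are polynomial in $r$, $\log H$, and $\log\Lambda$. □

### 5.2. Hardness of Cyclic Dependencies

Fix any integer $\Lambda\ge1$. In the problem $\mathrm{Gap}(D)$, we are given a $D$-instance on an acyclic graph whose paths have at most $h$ arcs, a node $t$, and a number $b$. We must distinguish two cases:

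- Some $(s,t)$-path $p$ has $X^{1/2}(p)\subseteq[0,b]^d$.
- Every $(s,t)$-path $p$ has $X^{1/2}(p)\cap[0,\Lambda b]^d=\emptyset$.

A $\frac12$-tolerance cover solves this problem: we check whether one of its $(s,t)$-paths has $c(p)\in[0,b]^d$. For a $\frac12$-speed cover, we check $c^{1/2}(p)$ instead. Hardness of $\mathrm{Gap}(D)$ thus excludes these covers, even if a factor $\Lambda$ in the final costs is conceded as well.

**Theorem 3.** *(a) If $D$ has a cycle, $\mathrm{Gap}(D)$ is NP-hard.*

*(b) If $D$ has a cycle of length at least three or two different cycles of length two, $\mathrm{Gap}(D)$ is NP-hard on FIFO instances.*

**Proof.** By Lemma 6, it suffices to give programs for which the existence of an accepting execution is NP-hard to decide.

(a) Let $1,2,\dots,\ell$ be a cycle. Take a Subset Sum instance [18] with positive integers $w_1,\dots,w_k$ and target $W$. For each $w_l$, the program chooses between $x_2\leftarrow x_1$ and $x_2\leftarrow x_1+w_l$, and then copies the result around the cycle back to $x_1$. At the end, it tests $x_1=W$. It can accept if and only if some subset has sum $W$.

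(b) Place two tokens on different registers. A token moves along an arc $(i,j)$ of $D$ to an unoccupied register by an assignment $x_j\leftarrow x_i+\beta$. There is a *round* of at most $2d$ moves in which both tokens move and return to their starting places. On a cycle of length at least three, put them on consecutive nodes and advance them alternately, the leading token first. Given two different cycles of length two, put a token on a node of each that does not belong to the other. Then let one token after the other go around its cycle.

Take a Partition instance $w_1,\dots,w_k$ with sum $2W$. For each $w_l$, the program chooses between two copies of a round. One adds $w_l$ in the first move of the first token, and the other adds it in the first move of the second token. All other constants are zero. Finally, it tests that both tokens carry at most $W$. It can accept if and only if there is a balanced partition, and it has no equality tests. □

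### 5.3. Optimality of the Exponent

For acyclic $D$, let $\pi^*(D)$ be the sum of $\pi_j$ over the sinks $j$ of $D$.

We use the following consequence of the Exponential Time Hypothesis (ETH): there are $\gamma_0>0$ and $k_0$ such that for no fixed $k\ge k_0$ can $k$-Clique on $\nu$ vertices be solved in time $O(\nu^{\gamma_0k})$. Indeed, ETH gives an exponential lower bound for 3-Coloring in the number $n'$ of vertices [20]. Splitting these vertices into $k$ groups reduces it to $k$-Clique with $\nu\le k3^{\lceil n'/k\rceil}$ (cf. [21], Chapter 14).

**Theorem 4.** *(a) For every acyclic $D$, there are arbitrarily large $D$-instances in which every $\frac12$-tolerance cover has at least $N^{\pi(D)-o(1)}$ paths.*

*(b) If ETH holds, there are constants $\gamma>0$ and $k_1$ such that for every acyclic $D$ with $\pi^*(D)\ge k_1$, $\mathrm{Gap}(D)$ cannot be solved in time $O(N^{\gamma\pi^*(D)})$.*

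**Proof.** Number the objectives so that all arcs of $D$ lead to larger indices. Let $\nu\ge2$ and $H=\nu^{\pi(D)}$. For a set $P\subseteq\{0,\dots,\pi(D)-1\}$ of $\pi_j$ digit positions, define a program $\mathrm{Load}(j,P)$ recursively. Using (1), split $P$ into one position $l$ and sets $P_i$ of size $\pi_i$ for $i\in\mathrm{In}(j)$. Run $\mathrm{Load}(i,P_i)$ for these $i$ in decreasing order. Then choose one of the $\nu$ assignments
$$x_j\leftarrow u_l\nu^l+\sum_{i\in\mathrm{In}(j)}x_i,\qquad u_l\in\{0,\dots,\nu-1\}. \tag{10}$$
The call for $i$ writes only to $i$ and its ancestors in $D$, so it leaves the in-neighbors loaded before it intact. By induction, $\mathrm{Load}(j,P)$ executes $\pi_j$ assignments and ends with $x_j=\sum_{l\in P}u_l\nu^l$, where each digit has been chosen freely, once.

(a) Run $\mathrm{Load}(j,\{0,\dots,\pi_j-1\})$ for $j=d,\dots,1$. The $\nu^{\pi(D)}$ executions all accept and have different final registers. By Lemma 6, their enclosures are pairwise disjoint, so a cover must contain all the corresponding paths. The instance has size $N\le\nu(\log\nu)^{O(1)}$.

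(b) Let $k=\pi^*(D)$, and take a simple graph on $\{0,\dots,\nu-1\}$. Partition the positions $0,\dots,k-1$ into sets $P_j$ of size $\pi_j$, one for each sink $j$. Let $\mathrm{Check}(j,P_j)$ be $\mathrm{Load}(j,P_j)$ with its last assignment (10) replaced by the corresponding equality test. It writes to no sink, and it passes exactly if the chosen digits are those stored in $x_j$.

The program first loads all sinks. Then, for each pair of positions $l<l'$, it branches over all ordered pairs $(u,u')$ of adjacent vertices. In each branch, it checks all sinks, with the digits in positions $l$ and $l'$ forced to be $u$ and $u'$. An accepting execution exists if and only if some choice of the $k$ stored digits forms a clique.

The program has $O(\nu^3)$ arcs, and $r$ depends only on $D$. Lemma 6 gives an instance of size $O(\nu^4)$ in time $\nu^{O(1)}$. The claim follows with $\gamma=\gamma_0/4$ and $k_1$ large enough. □

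If each objective may depend on all earlier ones, then $\pi(D)=2^d-1$ and $\pi^*(D)=2^{d-1}$. Under ETH, an exponent of order $2^d$ is therefore needed even for the decision problem.

## 6. Conclusions

For a fixed number of objectives, positive continuous piecewise linear costs, and polynomially many arcs per path, Theorems 1, 3, and 4 determine the complexity of tolerance covers for every dependency digraph. It is $(N/\varepsilon)^{O(\pi(D))}$ in the acyclic case, with an exponent that is optimal up to a constant factor, and the problem is NP-hard otherwise. Once errors are charged to the arc costs, the only obstacle is feedback between the objectives. For FIFO costs and the one-sided guarantee, feedback between two objectives that influence no others can be handled too.

Our polynomials are much larger than those in [1], and we make no claim about practical performance. One case of Table 1 remains open: FIFO instances whose only dependency cycle has length two and influences further objectives.
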